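# Removing Ill-Conditioning without Optimizer State through Ridge-Inverse Flat-Direction Enhancement

Claude

*Autonomous unpublished manuscript*

**Abstract.** LITE accelerates Muon by giving the small singular directions of the momentum a larger step. This paper asks how much such a stateless enhancement can achieve. We study the update $G(G^\top G+\tau^2I)^{-1}$, with the ridge $\tau$ placed in the bulk of the gradient spectrum. Under dominant Gaussian noise, its mean is the natural gradient for a two-sided Kronecker fit of the noise covariance, and its second moment is within a constant factor of the exact natural gradient step. The estimates are non-asymptotic, allow non-Kronecker noise, and do not depend on the sharp eigenvalues. On Kronecker quadratics with Hessian-aligned noise and a noise-dominated start, the resulting optimizer attains the minimax rate $\sigma^2mn/T$ after a polylogarithmic number of steps. This holds even when a constant fraction of the eigenvalues of both factors are arbitrarily large. A variant with one extra noise sample attains this rate from any start and on non-quadratic losses. Conversely, Muon and every spectral rule that decays like $s^{-p}$ with $p<1$ must either take polynomially many steps in the conditioning or incur a large loss spike.

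## 1 Introduction

The curvature of a weight matrix is often modeled as a Kronecker product $A\otimes B$, where each factor has some very large eigenvalues and a flat bulk. K-FAC [3], Shampoo [4] and SOAP [5] store and update estimates of two such factors. Muon [2] stores neither and only reshapes singular values.

Zhu et al. [1] argue that Muon's equal singular values make it too slow along flat directions. Their method, LITE, multiplies the step outside the top singular subspace by a factor $\chi$. It needs no additional optimizer state and improves LLM pre-training. Their theory leaves two gaps.

1. **The metric is heuristic.** The update is modeled as a gradient in the one-sided metric $(\mathbb E\,G^\top G)^{1/2}$, which ignores that the preconditioner is built from the noisy matrix it multiplies.
2. **The size of the gain is undetermined.** The guarantees concern a noiseless flow with exact Hessian projections. They give no iteration count and do not say how large $\chi$ should be.

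Two questions follow.

- Can reshaping the singular values of one noisy gradient remove the sharp curvature on both sides of a layer, without losing statistical efficiency?
- How much enhancement does this require?

**The contributions** are as follows.

- **A metric theorem.** The map $s\mapsto s/(s^2+\tau^2)$ performs two-sided natural gradient descent in expectation, with a constant-factor increase in second moment (Theorem 1).
- **Optimal rates without state.** The resulting optimizer, RISE, converges on nonconvex losses in a position-dependent metric (Theorem 2). On Kronecker landscapes it is minimax optimal up to a constant that is independent of the sharp eigenvalues (Theorem 3).
- **A barrier for weaker enhancement.** On an instance that RISE handles in $O(\log n)$ steps, isotropic updates, bounded amplification and all powers $s^{-p}$ with $p<1$ are polynomially slow unless the loss spikes (Theorem 4).

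## 2 Related Work

**Spectral shaping.** Shumaylov et al. [6] study singular-value powers up to the pseudo-inverse endpoint and prove an equivariance property of that endpoint. They also show that steepest descent in a unitarily invariant norm preserves the order of the singular values. Wu et al. [7] find that mildly negative powers help late in training, while the power $-1$ is unstable. Inverting the spectrum is therefore not a new idea. What is proved here is that a bulk ridge makes it efficient and that weaker powers do not suffice. Condition-number-free rates for Muon are known on particular structured problems [8].

**Mean updates under noise.** The closest work is Paquette et al. [9], who derive deterministic dynamics for spectral optimizers on Kronecker least squares. Their drift kernel for Muon, Eq. (7) there, is an integral of products of two damped Kronecker factors. The leading term of Theorem 1 for exactly Kronecker noise can be anticipated from its integrand. Their dynamical theorem is a proportional limit with bounded covariances and a fixed ridge. Our rates require estimates that remain uniform as the ratio of the sharp eigenvalues to the ridge diverges. Chen et al. [10] also study Muon's mean response under structured noise, and LeJeune et al. [11] find a related implicit ridge in sketched pseudo-inverses.

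**Tools.** Equation (1) below is a matrix Dyson equation [12, 13]. It is also a damped form of the matrix-normal likelihood equations [14], which underlie KL-Shampoo [15]. Combining Gaussian integration by parts with the Poincaré inequality is standard [16], as is the net and small-ball method for least singular values [17].

## 3 Preliminary

**Notations.** Parameters lie in $\mathbb R^{m\times n}$ with $m\ge n$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. An inequality in $|||\cdot|||$ holds for each of these two matrix norms. The operator $D\mapsto ADB$ is denoted by $A\otimes B$. For a positive definite operator $F$, put $|D|_F^2=\langle D,FD\rangle$. Eigenvalues and singular values are listed in decreasing order. Finally, $\Delta=f(W_0)-\inf f$.

### 3.1 The Ridge-Inverse Map

For $\tau>0$ define
$$\Phi_\tau(G)=G(G^\top G+\tau^2I)^{-1}.$$
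This map keeps the singular vectors and sends a singular value $s$ to $s/(s^2+\tau^2)$. Its derivative is
$$D\Phi_\tau(N)[G]=(NN^\top+\tau^2I)^{-1}(\tau^2G-NG^\top N)(N^\top N+\tau^2I)^{-1}.$$

### 3.2 The Noise Model

Unless stated otherwise, a query at $W$ returns $G=\nabla f(W)+N$ with fresh noise $N$.

**Assumption 1 (Noise Structure).** The matrix $N$ is centered Gaussian. There are $A,B\succ0$, $\sigma>0$ and $\rho\ge1$ such that, for all vectors $u,u',v,v'$ and all matrices $D$:

1. $\mathbb E(u^\top Nv)^2\ge\sigma^2(u^\top Au)(v^\top Bv)$;
2. $\mathbb E\langle D,N\rangle^2\le\rho\sigma^2\langle D,ADB\rangle$;
3. $\mathbb E[(u^\top Nv)(u'^\top Nv')]=\mathbb E[(u^\top Nv')(u'^\top Nv)]$.

Item 3 holds for every sum of independent centered rank-one matrices. It therefore holds for Fisher covariances of linear layers without weight sharing, and for noise with independent entries in a rotated basis. The special case $N=\sigma A^{1/2}\Gamma B^{1/2}$, with $\Gamma$ standard Gaussian, has $\rho=1$. We call it *Kronecker noise*.

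## 4 The Riemannian Metric of a Ridge-Inverse Update

**Intuition from the square case.** For invertible $G=A^{1/2}YB^{1/2}$ and $\tau=0$, the update is $G^{-\top}=A^{-1/2}Y^{-\top}B^{-1/2}$. Both factors are inverted although neither is estimated. However, $Y^{-\top}$ has infinite second moment when $Y$ is Gaussian. The ridge must repair this without bringing back a dependence on the sharp eigenvalues.

### 4.1 The Metric

**Proposition 1.** For each $\tau>0$ there is a unique pair $L,R\succ0$, continuous in $\tau$, with
$$L=\tau I+\mathbb E[NR^{-1}N^\top],\qquad R=\tau I+\mathbb E[N^\top L^{-1}N].\tag{1}$$

Define the metric and its effective rank by
$$F=L\otimes R,\qquad k=\sigma^2\operatorname{tr}(AL^{-1})\operatorname{tr}(BR^{-1}).$$
For Kronecker noise, (1) gives $F=\sigma^2k\,(A+\lambda I)\otimes(B+\lambda'I)$ for some $\lambda,\lambda'>0$. This is the damped K-FAC metric.

**Assumption 2 (Ridge in the Bulk).** For some $\omega\ge2$, each of $L$ and $R$ has at most $k/4$ eigenvalues larger than $\omega\tau$.

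The exceptional eigenvalues may be arbitrarily large. Proposition 2 gives a sufficient condition in terms of $A$ and $B$.

### 4.2 Mean and Second Moment

For a signal $S$ and an update $U$, write
$$X=L^{-1/2}SR^{-1/2},\qquad \widehat U=L^{1/2}UR^{1/2}.$$
The natural gradient $U=F^{-1}S$ corresponds to $\widehat U=X$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. There are $C$ and $k_0$, depending only on $(\rho,\omega)$, such that the following hold when $k\ge k_0$.

(a) If $\|X\|\le1$, then $U=\Phi_\tau(S+N)$ satisfies
$$|||\mathbb E\widehat U-X|||\le C\big(k^{-1/2}+\|X\|^2\big)|||X|||,\qquad \mathbb E|U|_F^2\le C\,\mathbb E|S+N|_{F^{-1}}^2 .$$

(b) For every $S$, the update $U=D\Phi_\tau(N)[S]$ satisfies
$$|||\mathbb E\widehat U-X|||\le Ck^{-1/2}|||X|||,\qquad \mathbb E|U|_F^2\le C|S|_{F^{-1}}^2 .$$

The proof is in Appendix A.1. The quantity $\mathbb E|S+N|_{F^{-1}}^2$ is the second moment of the exact stochastic natural gradient step. The errors are relative to the signal, so they create no accuracy floor. The whitened noise has operator norm $O(1)$, so in (a) the signal may be a constant fraction of the noise.

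## 5 The RISE Approach

We call the resulting method Ridge-Inverse Spectral Enhancement.

> **Algorithm 1 (RISE).** For $j=0,1,\dots$:
>
> 1. Query a stochastic gradient $G_j$ at $W_j$.
> 2. *Plain version:* set $U_j=\Phi_\tau(G_j)$.
>
>    *Probe version:* draw an independent noise sample $N_j$ and set $U_j=D\Phi_\tau(N_j)[G_j]$.
> 3. Set $W_{j+1}=W_j-\eta_jU_j$.

Only $W_j$ is carried between steps. The matrices $A,B,L,R$ are never formed.

**Computing the update.** Stack $G$ on top of $\tau I$, and let $Q_1,Q_2$ be the two blocks of the orthonormal factor in its thin QR decomposition. Then $\Phi_\tau(G)=Q_1Q_2^\top/\tau$, as in the QDWH iteration [18]. The cost is $O(mn^2)$.

**Obtaining a probe.** In the Gaussian model, half the difference of two half-batch gradients is a probe independent of their average. For general data, one can differentiate a sum of per-example losses with independent centered Gaussian weights. For a fixed set of examples with rank-one gradients, this probe is exactly Gaussian and satisfies item 3 of Assumption 1.

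## 6 Theoretical Analysis of Training Dynamics

All proofs for this section are in Appendix A.2. The first result lets the noise law and the ridge vary measurably with $W$, with no bound on how fast they vary.

**Theorem 2.** Suppose Assumptions 1 and 2 hold at every $W$ with common $(\rho,\omega)$. There are positive $C,c,r_0,k_0$, depending only on $(\rho,\omega)$, with the following property. Assume that $k\ge k_0$ everywhere and that, for all $W$ and $D$,
$$f(W+D)\le f(W)+\langle\nabla f(W),D\rangle+\tfrac\ell2|D|_{F(W)}^2,\qquad \mathbb E|G-\nabla f(W)|_{F(W)^{-1}}^2\le v.$$
Run one of the following:

- probe RISE with any unbiased $G$, not necessarily Gaussian;
- plain RISE, provided $\|L^{-1/2}\nabla f(W)R^{-1/2}\|\le r_0$ for all $W$.

Then a constant step $\eta\le c/\ell$ gives
$$\frac1T\sum_{j<T}\mathbb E|\nabla f(W_j)|^2_{F(W_j)^{-1}}\le\frac{4\Delta}{\eta T}+C\ell\eta v .$$
If also $|\nabla f|^2_{F^{-1}}\ge2\mu(f-\inf f)$ with $0<\mu\le\ell$, then for even $T$ a constant-then-decaying schedule gives
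$$\mathbb Ef(W_T)-\inf f\le\Delta e^{-c\mu T/\ell}+\frac{C\ell v}{\mu^2T}.$$

We next specialize to landscapes with a sharp part and a flat bulk. Let $a_i$ and $b_i$ be the eigenvalues of $A$ and $B$.

**Assumption 3 (Flat Bulk).** With $d_s=\lfloor n/(16\rho)\rfloor$, there is $\Lambda\ge1$ such that
$$m\le\Lambda n,\qquad a_{d_s+1}\le\Lambda a_m,\qquad b_{d_s+1}\le\Lambda b_n.$$

The top $d_s$ eigenvalues of both factors are unrestricted. Every power law satisfies the assumption with $\Lambda$ independent of $n$, as long as $m/n$ is bounded.

**Proposition 2.** Under Assumptions 1 and 3, some $\tau$ gives $n/(4\rho)\le k\le n/(2\rho)$. For every such $\tau$, Assumption 2 holds with $\omega=1+\Lambda$. Moreover $\tau^2\asymp_{\rho,\Lambda}\sigma^2na_mb_n$, and
$$\sigma^2k\,A\otimes B\preceq F\preceq\mu_0^{-2}\sigma^2k\,A\otimes B,\qquad \mu_0=(7\rho\Lambda^2)^{-1}.$$

Consider the quadratic loss
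$$f(W)=\tfrac12|\Theta(W)|^2,\qquad \Theta(W)=A^{1/2}(W-W_\star)B^{1/2}.\tag{2}$$

**Theorem 3.** Suppose Assumptions 1 and 3 hold with a noise law independent of $W$, and choose $\tau$ as in Proposition 2. There are positive constants $C,c,n_0$ and $c_0\le 1$, depending only on $(\rho,\Lambda)$, such that the following hold for $n\ge n_0$.

(a) Let $f$ satisfy $\Lambda^{-1}A\otimes B\preceq\nabla^2f\preceq A\otimes B$. From any $W_0$ and for even $T$, probe RISE achieves
$$\mathbb Ef(W_T)-\inf f\le\Delta e^{-cT}+C\sigma^2mn/T.$$

(b) Let $f$ be given by (2), with $\|\Theta(W_0)\|\le c_0\sigma\sqrt n$. Run plain RISE with $\eta_j=8\sigma^2k/(\mu_0^2(j+j_0))$, for a suitable $j_0\le C\log n$. There is an event $\mathcal E$ of probability at least $1-1/n$ on which $f(W_j)\le C\sigma^2n^2$ for all $j$, and
$$\mathbb E[f(W_T)\mathbf 1_{\mathcal E}]\le\Delta\Big(\frac{j_0}{T+j_0}\Big)^2+\frac{C\sigma^2mn}{T+j_0}.$$
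The right side is $O(\sigma^2mn/T)$ once $T\ge j_0^2$.

(c) Under Kronecker noise, for every algorithm making $T\ge1$ queries there is a loss as in (b) on which its output has loss at least $c\sigma^2mn/T$ with probability at least $0.9$.

Part (c) includes algorithms that know $A$ and $B$. In this model, storing and inverting the exact curvature can therefore improve the rate only by a constant factor. Since $\sigma^2$ is inversely proportional to the batch size, the initial condition in (b) is an upper bound on the batch size.

The last theorem shows that the inverse tail of $\Phi_\tau$ is needed. Take (2) with Kronecker noise, Assumption 3 and $m=n\ge n_0$ even. In the eigenbases of $A$ and $B$, start from
$$\Theta(W_0)=c_0\sigma\sqrt n\,\operatorname{diag}(0_{n/2},I_{n/2}).$$
For $K\ge1$, call a run *$K$-successful* if $f(W_T)\le\Delta/4$ and $f(W_j)\le K\Delta$ for all $j\le T$. Write $D_j=W_j-W_{j+1}$.

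**Theorem 4.** Plain RISE is $K$-successful with probability at least $1/2$ for some $K=O(1)$ and $T=O(\log n)$. Suppose another method is $K$-successful with probability at least $1/2$.

(a) If every $D_j$ satisfies $s_1(D_j)\le\chi s_n(D_j)$, then
$$T\ge\frac{c}{\chi\sqrt K}\max\Big\{\frac{\operatorname{tr}A}{na_n},\frac{\operatorname{tr}B}{nb_n}\Big\}^{1/2}.$$

(b) Let $M_j=\sum_{i\le j}c_{ji}G_i$ be a momentum with deterministic coefficients, $c_{jj}=1$ and $\sum_i|c_{ji}|\le w$. Fix $p\in[0,1)$. Suppose $D_j$ is obtained by replacing the singular values $s_i$ of $M_j$ with adaptively chosen numbers satisfying
$$0\le\varphi_i\le\chi(s_1/s_i)^p\varphi_1 .$$
Then
$$T\ge\frac{c}{\chi wK\,n^{(3+p)/2}}\Big(\frac{a_2b_2}{a_nb_n}\Big)^{(1-p)/2}.$$

The constants depend only on $\Lambda$ and, in (b), on $p$.

Both parts allow arbitrary step-size schedules. Part (a) covers Muon with any momentum. For $a_i=i^{-a}$ with $a>1$, it gives $\Omega(n^{(a-1)/2})$ steps at bounded $K$, against $O(\log n)$ for RISE. Part (b) with $p=0$ covers SGD, all order-preserving rules, and Muon-LITE with $\beta_1=\beta_2=0$. RISE satisfies the same singular-value condition with $p=1$ and $\chi=1$, so the restriction $p<1$ is sharp.

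## 7 Conclusion

Stateless flat-direction enhancement can remove the sharp curvature on both sides of a layer and reach the statistical limit. If loss spikes are to be avoided, the inverse power is the weakest one that does so.

Several limitations remain. The plain version is analyzed for Gaussian noise in a noise-dominated region. The noise must be comparable to a Kronecker product, and the constants in $(\rho,\Lambda)$ are not optimized. Theorem 4 does not exclude fast methods with very large loss spikes, and it does not in general cover the separately orthogonalized gradient term of Muon-LITE. No experiments are reported. Combining RISE with momentum and Hessian damping, and setting $\tau$ by a feedback rule like that of [1], are natural next steps.

## References

1. S. Zhu, R. Hu, M. Wang, M. Sun, X. Wang, K. Yuan, Z. Wen. Accelerating LLM pre-training through flat-direction dynamics enhancement. arXiv:2602.22681.
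2. K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
3. J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.
4. V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.
5. N. Vyas et al. SOAP: Improving and stabilizing Shampoo using Adam. ICLR, 2025.
6. Z. Shumaylov et al. Muon is not that special: Random or inverted spectra work just as well. arXiv:2605.11181.
7. F. Wu, R. Shah, S. Silwal, Q. Zhang. DynMuon: A dynamic spectral shaping view of Muon. arXiv:2605.17109.
8. J. Ma, Y. Huang, Y. Chi, Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.
9. E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552.
10. X. Chen, B. Li, L. Wang, P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728.
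11. D. LeJeune, P. Patil, H. Javadi, R. Baraniuk, R. Tibshirani. Asymptotics of the sketched pseudoinverse. SIAM J. Math. Data Sci., 2024.
12. J. W. Helton, R. Rashidi Far, R. Speicher. Operator-valued semicircular elements: Solving a quadratic matrix equation with positivity constraints. IMRN, 2007.
13. O. Ajanki, L. Erdős, T. Krüger. Stability of the matrix Dyson equation and random matrices with correlations. Probab. Theory Relat. Fields, 2019.
14. P. Dutilleul. The MLE algorithm for the matrix normal distribution. J. Stat. Comput. Simul., 1999.
15. W. Lin et al. Understanding and improving Shampoo and SOAP via Kullback–Leibler minimization. arXiv:2509.03378.
16. U. Haagerup, S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. Ann. Math., 2005.
17. A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. Adv. Math., 2005.
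18. Y. Nakatsukasa, Z. Bai, F. Gygi. Optimizing Halley's iteration for computing the matrix polar decomposition. SIAM J. Matrix Anal. Appl., 2010.
19. D. Huang, J. Niles-Weed, J. Tropp, R. Ward. Matrix concentration for products. Found. Comput. Math., 2022.
20. A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl., 2006.

# Appendix

## A Proof

**Notations.** Replacing $(W,f,N,\tau,\eta)$ with $(W/\sigma,f/\sigma^2,N/\sigma,\tau/\sigma,\eta/\sigma^2)$ reduces to $\sigma=1$. Constants $C,c$ may change from line to line and have the dependence stated in the theorem being proved. Standard facts are collected in Appendix A.3.

Put $r_1=\operatorname{tr}(AL^{-1})$ and $r_2=\operatorname{tr}(BR^{-1})$, so that $k=r_1r_2$. Define
$$Z=L^{-1/2}NR^{-1/2},\qquad P=\tau L^{-1},\qquad Q=\tau R^{-1},$$
$$\hat A=r_2L^{-1/2}AL^{-1/2},\qquad \hat B=r_1R^{-1/2}BR^{-1/2}.$$
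Then $\operatorname{tr}\hat A=\operatorname{tr}\hat B=k$, and $Z$ satisfies Assumption 1 with $(\hat A,\hat B,1/k)$ in place of $(A,B,\sigma^2)$.

Let $\mathcal T(H)=\mathbb E ZHZ^\top$ and $\mathcal T^*(H)=\mathbb E Z^\top HZ$. For $H\succeq0$, diagonalizing $H$ gives
$$\frac{\operatorname{tr}(\hat BH)}k\hat A\preceq\mathcal T(H)\preceq\rho\frac{\operatorname{tr}(\hat BH)}k\hat A,\tag{3}$$
and the same holds for $\mathcal T^*$ with $\hat A$ and $\hat B$ exchanged. By (1) and (3),
$$\mathcal T(I)=I-P,\quad \mathcal T^*(I)=I-Q,\quad \hat A\preceq I-P\preceq\rho\hat A,\quad \hat B\preceq I-Q\preceq\rho\hat B.\tag{4}$$
In particular $P,Q,\hat A,\hat B\preceq I$. The covariance operator $\Sigma$ of $Z$ satisfies
$$\|\Sigma\|\le\rho/k,\qquad \operatorname{tr}\Sigma\le\rho k,\qquad (\mathbb E\|Z\|^p)^{1/p}\le C\quad(1\le p\le2k).\tag{5}$$
The last bound follows from Lemma 6(a).

For $Y\in\mathbb R^{m\times n}$ set
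$$[Y]=\begin{pmatrix}0&Y\\-Y^\top&0\end{pmatrix},\qquad \mathcal D=\begin{pmatrix}P&0\\0&Q\end{pmatrix},\qquad \mathcal G(Y)=(\mathcal D+[Y])^{-1},\qquad \Psi(Y)=-\mathcal G(Y)_{12}.$$
Block inversion gives
$$\Psi(L^{-1/2}GR^{-1/2})=L^{1/2}\Phi_\tau(G)R^{1/2}.\tag{6}$$
The diagonal blocks of $\mathcal G(Y)$ are $(P+YQ^{-1}Y^\top)^{-1}$ and $(Q+Y^\top P^{-1}Y)^{-1}$, both positive definite. With $J=\operatorname{diag}(I,-I)$,
$$J\mathcal G(Y)J=\mathcal G(-Y)=\mathcal G(Y)^\top.\tag{7}$$
The bound $\|\mathcal G(Y)\|\le\|\mathcal D^{-1}\|$ justifies all differentiations under expectations. It depends on the sharp eigenvalues and is used for nothing else.

### A.1 Metric Analysis

**Proof of Proposition 1.** The right side of (1) maps the set $\{\tau I\preceq L,R\preceq(\tau+\mathbb E|N|^2/\tau)I\}$ continuously into itself. Brouwer's theorem gives a solution, and every solution lies in this set.

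Given two solutions, let $u\ge1$ be minimal with $L'\preceq uL$ and $R\preceq uR'$. Substituting into (1) gives
$$L'\preceq uL-(u-1)\tau I,\qquad R\preceq uR'-(u-1)\tau I.$$
Minimality forces $u=1$, and exchanging the two solutions proves uniqueness. Uniqueness and compactness give continuity. ∎

The first lemma is the step that removes the dependence on the sharp eigenvalues.

**Lemma 1.** If $\|X\|\le1$ and $1\le p\le k/8$, then $\mathbb E\|\mathcal G(X+Z)\|^p\le C^p$.

*Proof.* Let $Y=X+Z$ and $0<\varepsilon\le1/(2\sqrt\omega)$. Suppose that $\|\mathcal G(Y)\|\ge\varepsilon^{-2}$ and $\|Y\|\le\varepsilon^{-1/4}$. Then some unit vector $z=(u,v)$ has $|(\mathcal D+[Y])z|\le\varepsilon^2$. Since $[Y]$ is skew-symmetric,
$$u^\top Pu+v^\top Qv\le\varepsilon^2 .$$
Hence $|Pu|,|Qv|\le\varepsilon$, and so $|Yv|,|Y^\top u|\le2\varepsilon$.

Assume $|v|^2\ge1/2$; the case $|u|^2\ge1/2$ is symmetric. Let $V$ be spanned by the eigenvectors of $Q$ with eigenvalue below $1/\omega$. Assumption 2 gives $\dim V\le k/4$. The component of $v$ orthogonal to $V$ has norm at most $\varepsilon\sqrt\omega\le1/2$, so its component in $V$ has norm at least $1/2$.

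Fix an $\varepsilon$-net of the unit sphere of $V$ with at most $(3/\varepsilon)^{k/4}$ points. Some net point $v'$ then satisfies
$$|Yv'|\le2(2\varepsilon+\|Y\|\varepsilon\sqrt\omega)+\|Y\|\varepsilon\le7\sqrt\omega\,\varepsilon^{3/4}.$$

For a fixed unit $v'\in V$, (4) gives $v'^\top\hat Bv'\ge1/(2\rho)$. Thus $Yv'$ is Gaussian with covariance at least $\hat A/(2\rho k)$. Because $0\preceq\hat A\preceq I$ and $\operatorname{tr}\hat A=k$, concavity of the logarithm gives $\det(I+t\hat A)\ge(1+t)^k$ for $t\ge0$. Whatever the mean of $Yv'$, it follows that
$$\mathbb Ee^{-t|Yv'|^2}\le\det\Big(I+\frac{t\hat A}{\rho k}\Big)^{-1/2}\le\Big(\frac{\rho k}{t}\Big)^{k/2}.$$
Taking $t=k/(2\delta^2)$ yields $\mathbb P(|Yv'|\le\delta)\le(\sqrt{2e\rho}\,\delta)^k$.

A union bound over the net gives probability at most $C^k\varepsilon^{k/2}$. By (5) with $p=2k$, also $\mathbb P(\|Y\|>\varepsilon^{-1/4})\le C^k\varepsilon^{k/2}$. After enlarging $C$,
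$$\mathbb P(\|\mathcal G(Y)\|\ge t)\le(C/t)^{k/4}\quad\text{for all }t>0.$$
Integrating this tail proves the lemma. ∎

For the next three lemmas, $X$ is arbitrary. Write
$$\mathcal G=\mathcal G(Z),\qquad \mathcal H=\mathcal G[X]\mathcal G,\qquad \bar{\mathcal G}=\mathbb E\mathcal G,\qquad \bar{\mathcal H}=\mathbb E\mathcal H.$$
Since $Z$ and $-Z$ have the same law, (7) gives the following parity rule:
$$\mathbb E[(\mathcal G[X])^i\mathcal G]\text{ is block diagonal for even }i\text{ and block off-diagonal for odd }i.\tag{8}$$
Define the linear map
$$\mathcal S(H)=\mathbb E\,[Z]H[Z]^\top=\begin{pmatrix}\mathcal T(H_{22})&-\mathbb E ZH_{21}Z\\-\mathbb E Z^\top H_{12}Z^\top&\mathcal T^*(H_{11})\end{pmatrix}.$$
By (4), $\mathcal D+\mathcal S(I)=I$.

**Lemma 2.** There are matrices with $|E_0|\le Ck^{-1/2}$ and $|E_1|\le Ck^{-1/2}\|X\|$ such that
$$(\mathcal D+\mathcal S(\bar{\mathcal G}))\bar{\mathcal G}=I-E_0,\qquad (\mathcal D+\mathcal S(\bar{\mathcal G}))\bar{\mathcal H}=[X]\bar{\mathcal G}-\mathcal S(\bar{\mathcal H})\bar{\mathcal G}-E_1.$$

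*Proof.* Write $Z=\sum_ag_aZ_a$ with independent standard Gaussians $g_a$, and put $\mathcal G_t=\mathcal G(Z+tX)$. Then $\partial_{g_a}\mathcal G_t=-\mathcal G_t[Z_a]\mathcal G_t$. Gaussian integration by parts gives
$$(\mathcal D+t[X])\,\mathbb E\mathcal G_t+\mathbb E[\mathcal S(\mathcal G_t)\mathcal G_t]=I.$$
Its value and derivative at $t=0$ are the two claimed identities, with
$$E_0=\mathbb E[\mathcal S(\mathcal G-\bar{\mathcal G})\mathcal G],\qquad E_1=\mathbb E[\mathcal S(\mathcal G-\bar{\mathcal G})\mathcal H+\mathcal S(\mathcal H-\bar{\mathcal H})\mathcal G].$$

By (5), $\sum_a\langle H,[Z_a]\rangle^2\le2\rho|H|^2/k$ for every matrix $H$. The Gaussian Poincaré inequality and Lemma 1 therefore give
$$\operatorname{Var}\langle H,\mathcal G\rangle\le\frac{2\rho}k\mathbb E\|\mathcal G\|^4|H|^2\le\frac Ck|H|^2,$$
$$\operatorname{Var}\langle H,\mathcal H\rangle\le\frac{8\rho}k\mathbb E\|\mathcal G\|^6\|X\|^2|H|^2\le\frac Ck\|X\|^2|H|^2 .$$
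The squared Hilbert–Schmidt norm of $\mathcal S$ is
$$\sum_{a,b}\langle[Z_a],[Z_b]\rangle^2=4\operatorname{tr}\Sigma^2\le4\rho^2.$$
Summing the variance bounds over the rows of $\mathcal S$ gives
$$\mathbb E|\mathcal S(\mathcal G-\bar{\mathcal G})|^2\le C/k,\qquad \mathbb E|\mathcal S(\mathcal H-\bar{\mathcal H})|^2\le C\|X\|^2/k.$$
Cauchy–Schwarz and Lemma 1 now bound $E_0$ and $E_1$. ∎

**Lemma 3.** $\|\bar{\mathcal G}-I\|\le Ck^{-1/2}$.

*Proof.* By (4) and Assumption 2,
$$\operatorname{tr}(\hat AP)\ge\frac{\operatorname{tr}((I-P)P)}\rho\ge\frac{\operatorname{tr}(I-P)-k/4}{\rho\omega}\ge\frac{3k}{4\rho\omega}.$$
The same bound holds for $\operatorname{tr}(\hat BQ)$. With $\gamma=3/(4\rho^2\omega)$, (3) and (4) give
$$Q+\mathcal T^*(P)\succeq\gamma I,\qquad P+\mathcal T(Q)\succeq\gamma I.\tag{9}$$

By (8), $\bar{\mathcal G}=\operatorname{diag}(x,y)$ with $x,y\succ0$. By Lemma 2, the eigenvalues of $(P+\mathcal T(y))x$ and $(Q+\mathcal T^*(x))y$ lie within $Ck^{-1/2}$ of $1$. Both are products of positive definite matrices. Hence, for some $1\le\zeta\le1+Ck^{-1/2}$,
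$$\zeta^{-1}(P+\mathcal T(y))\preceq x^{-1}\preceq\zeta(P+\mathcal T(y)),\qquad \zeta^{-1}(Q+\mathcal T^*(x))\preceq y^{-1}\preceq\zeta(Q+\mathcal T^*(x)).\tag{10}$$

Put $u=\max\{1,\|x\|,\|y^{-1}\|\}$ and $d=1-1/u$. Substituting $y\succeq I/u$ and $x\preceq uI$ into (10) gives
$$x\preceq\zeta\big(P+(I-P)/u\big)^{-1}\preceq\zeta u(I-dP),\qquad y\succeq(\zeta u)^{-1}(I-dQ)^{-1}\succeq(\zeta u)^{-1}(I+dQ).$$
The first chain uses the harmonic–arithmetic mean inequality. Substituting these bounds into (10) again gives
$$y^{-1}\preceq\zeta^2u\big(I-d(Q+\mathcal T^*(P))\big),\qquad x^{-1}\succeq(\zeta^2u)^{-1}\big(I+d(P+\mathcal T(Q))\big).$$
By (9), both $\|x\|$ and $\|y^{-1}\|$ are at most $\zeta^2u/(1+\gamma d)$. If $u>1$, this forces $1+\gamma d\le\zeta^2$. Thus $u\le1+Ck^{-1/2}$ for $k\ge k_0$. Exchanging the two blocks bounds $\|y\|$ and $\|x^{-1}\|$ in the same way. ∎

**Lemma 4.** $|||\bar{\mathcal H}-[X]|||\le Ck^{-1/2}|||X|||$.

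*Proof.* For $H\in\mathbb R^{n\times m}$, item 3 of Assumption 1 gives $\mathbb E ZHZ=\mathbb E\langle Z,H^\top\rangle Z=\Sigma H^\top$. Therefore
$$|\mathbb E ZHZ|^2\le\|\Sigma\|\langle H^\top,\Sigma H^\top\rangle\le\frac{\rho^2}{k^2}\operatorname{tr}(H\hat AH^\top\hat B)\le\frac{\rho^2}k\|H\|^2.$$
Lemma 1 gives $|||\bar{\mathcal H}|||\le C|||X|||$. Since $\bar{\mathcal H}$ is block off-diagonal, the last display yields $|\mathcal S(\bar{\mathcal H})|\le Ck^{-1/2}\|X\|$.

The maps $\mathcal T$ and $\mathcal T^*$ are positive, with $\mathcal T(I),\mathcal T^*(I)\preceq I$. Hence $\|\mathcal S(\bar{\mathcal G}-I)\|\le\|\bar{\mathcal G}-I\|$. Lemma 2 can be rewritten as
$$\bar{\mathcal H}-[X]=[X](\bar{\mathcal G}-I)-\mathcal S(\bar{\mathcal G}-I)\bar{\mathcal H}-\mathcal S(\bar{\mathcal H})\bar{\mathcal G}-E_1 .$$
By Lemmas 2 and 3 and the bounds above, each term has the claimed size. ∎

**Proof of Theorem 1.** In (b), differentiating (6) gives $\widehat U=\mathcal H_{12}$. Lemma 4 bounds its mean, and Lemma 1 bounds its second moment.

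In (a), $\widehat U=\Psi(Y)$ with $Y=X+Z$. The resolvent expansion is
$$\mathcal G(Y)=\mathcal G-\mathcal H+(\mathcal G[X])^2\mathcal G-(\mathcal G[X])^3\mathcal G(Y).$$
By (8), the first and third terms contribute nothing to the mean of the $(1,2)$ block. By Lemma 1, the last term has expected norm at most $C\|X\|^2|||X|||$. Lemma 4 then gives the bound on the mean.

For the second moment, use the identity
$$\mathcal G(Y)-\mathcal G(-Y)=-2\,\mathcal G(Y)[Y]\mathcal G(-Y).$$
By (7), its $(1,2)$ block is $-2\Psi(Y)$, so $|\Psi(Y)|\le\sqrt2\|\mathcal G(Y)\|^2|Y|$. Apply Cauchy–Schwarz, Lemma 1 and the Gaussian bound $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$. ∎

### A.2 Dynamics Analysis

**Proof of Theorem 2.** Let $X_j=L^{-1/2}\nabla f(W_j)R^{-1/2}$, and let $\mathbb E_j$ denote expectation given the history up to $W_j$. For large $k_0$ and small $r_0$, Theorem 1 gives a constant $C_0\ge1$ with
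$$\langle\nabla f(W_j),\mathbb E_jU_j\rangle\ge\tfrac12|X_j|^2,\qquad \mathbb E_j|U_j|_F^2\le C_0(|X_j|^2+v).$$
For the probe version, this uses that $U_j$ is linear in $G_j$ and that $N_j$ is independent of $G_j$. Thus, for $\eta_j\le\bar\eta=1/(2C_0\ell)$,
$$\mathbb E_jf(W_{j+1})\le f(W_j)-\tfrac14\eta_j|X_j|^2+\tfrac12C_0\ell\eta_j^2v.\tag{11}$$
Summing proves the first claim.

Under the additional hypothesis, $\delta_j=\mathbb Ef(W_j)-\inf f$ satisfies
$$\delta_{j+1}\le(1-\mu\eta_j/2)\delta_j+\tfrac12C_0\ell\eta_j^2v.\tag{12}$$
After $T/2$ steps of size $\bar\eta$, we have $\delta_{T/2}\le\Delta e^{-\mu\bar\eta T/4}+v/(2\mu)$. Then take $\eta_{T/2+i}=4/(\mu(i+j_0))$ with $j_0=8C_0\ell/\mu$. Lemma 7 gives
$$\delta_T\le\delta_{T/2}\min\{1,2j_0/T\}+C\ell v/(\mu^2T),$$
which is the second claim. ∎

**Proof of Proposition 2.** Put $\lambda=\tau/r_2$ and $\lambda'=\tau/r_1$, so that $\tau^2=k\lambda\lambda'$. By (4),
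$$r_2(\lambda I+A)\preceq L\preceq r_2(\lambda I+\rho A),\qquad\text{hence}\qquad \sum_i\frac{a_i}{\lambda+\rho a_i}\le k\le\sum_i\frac{a_i}{\lambda+a_i}.\tag{13}$$
The same statements hold for $R,B,r_1,\lambda'$.

If $k\le n/(2\rho)$, the lower bound on $k$ gives
$$\lambda\ge a_m(m/k-\rho)\ge \frac{a_mm}{2k}\ge\rho a_m,\qquad \lambda'\ge\frac{b_nn}{2k}\ge\rho b_n.$$
It follows that $\tau^2\ge ma_mb_n/2$. So $k>n/(2\rho)$ for small $\tau$. Also $k\le\operatorname{tr}A\operatorname{tr}B/\tau^2\to0$ as $\tau\to\infty$. Continuity provides a $\tau$ in the stated range.

For any such $\tau$, we have $d_s\le k/4$. By (13), the eigenvalue of $L$ with index $d_s+1$ is at most $\tau(1+\rho a_{d_s+1}/\lambda)\le(1+\Lambda)\tau$. The same holds for $R$, which proves Assumption 2.

The upper bound on $k$ in (13) gives $k\le k/4+m\Lambda a_m/\lambda$. Hence $\lambda\le6\rho\Lambda^2a_m$ and $L\preceq r_2A/\mu_0$. With the same argument for $R$,
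$$\mu_0I\preceq\hat A,\hat B\preceq I.\tag{14}$$
This gives the bounds on $F$. The two-sided bounds on $\lambda$ and $\lambda'$ give the size of $\tau^2$. ∎

For plain RISE we must show that the trajectory stays noise-dominated in operator norm. A single linearized step need not contract that norm, but a long product of steps does.

**Lemma 5.** Let $h_l=8/(\mu_0^2(l+j_0))\le1/4$, and let $\Pi_{i,j}=\prod_{l=i}^{j-1}(I-h_l\hat A\otimes\hat B)$. Under (14),
$$\|\Pi_{i,j}X\|\le C\Big(\frac{i+j_0}{j+j_0}\Big)^2\|X\|.$$

*Proof.* Put $q(z)=\prod_{l=i}^{j-1}(1-h_lz)$ and $H=\sum_{l=i}^{j-1}h_l$. On $[\mu_0^2/2,2]$ we have $0\le q\le e^{-\mu_0^2H/2}$ and $|q'|\le2Hq$.

Fix a smooth cutoff equal to $1$ on $[\log\mu_0^2,0]$ and supported in $[\log(\mu_0^2/2),\log2]$. Let $g(t)$ be its product with $q(e^t)$, and write $g(t)=\int\hat g(\xi)e^{\mathrm i\xi t}d\xi$. Comparing entries in the eigenbases of $\hat A$ and $\hat B$ gives
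$$\Pi_{i,j}X=\int\hat g(\xi)\,\hat A^{\mathrm i\xi}X\hat B^{\mathrm i\xi}\,d\xi .$$
The imaginary powers are unitary. By Cauchy–Schwarz and Plancherel,
$$\|\hat g\|_{L^1}\le C(\|g\|_{L^2}+\|g'\|_{L^2})\le Ce^{-\mu_0^2H/4}.$$
Finally, $\mu_0^2H/4\ge2\log\frac{j+j_0}{i+j_0}$. ∎

**Proof of Theorem 3.** (a) By Proposition 2 and (5), Theorem 2 applies with $\ell=1/k$, $\mu=\mu_0^2/(\Lambda k)$ and $v=\rho k$. Then $\ell/\mu\le C$ and $\ell v/\mu^2\le Cmn$.

(b) Let $h_j=\eta_j/k$ and $\Psi_j=\Psi(X_j+Z_j)$, where $Z_j$ is the whitened noise at step $j$. The whitened gradients satisfy
$$X_{j+1}=X_j-h_j\hat A\Psi_j\hat B,\qquad \|X_0\|\le\|\Theta(W_0)\|/\sqrt k\le2\sqrt\rho\,c_0.$$
Fix $r\le r_0$, and let $t_*$ be the first index with $\|X_j\|>r$. Define
$$e_i=(\mathbb E_i\Psi_i-X_i)\mathbf 1_{i<t_*},\qquad \xi_i=(\Psi_i-\mathbb E_i\Psi_i)\mathbf 1_{i<t_*}.$$
For $j\le t_*$,
$$X_j=\Pi_{0,j}X_0-\sum_{i<j}h_i\Pi_{i+1,j}(\hat Ae_i\hat B)-\Xi_j,\qquad \Xi_j=\sum_{i<j}h_i\Pi_{i+1,j}(\hat A\xi_i\hat B).\tag{15}$$
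Let $\pi_{i,j}$ be the norm of $\Pi_{i+1,j}$ acting on matrices with the operator norm. Lemma 5 gives
$$\sum_{i<j}h_i\pi_{i,j}\le C,\qquad \sum_{i<j}h_i^2\pi_{i,j}^2\le\frac C{j+j_0}.$$

By Theorem 1(a), $\|e_i\|\le C(k^{-1/2}+r^2)r$. Choose $r$ small and $n_0$ large so that the middle term of (15) has norm at most $r/3$. Then choose $c_0$ so that the first term has norm at most $r/3$. With these choices, $t_*=j$ implies $\|\Xi_j\|>r/3$.

Take $p=\lceil\log n\rceil$, which lies in $[4,k/8]$ for large $n_0$. Lemma 1 gives $\mathbb E\|\xi_i\|^p\le C^p$. For fixed $j$, the summands of $\Xi_j$ are martingale differences. Lemma 6(b) and Markov's inequality give
$$\mathbb P(t_*=j)\le\Big(\frac{C_1p}{j+j_0}\Big)^{p/2}.$$
Take $j_0=C_2p$ with $C_2\ge e^4C_1$, large enough that also $h_0\le\min\{1/4,1/(2C_0)\}$. Summing over $j\ge1$ gives
$$\mathbb P(t_*<\infty)\le j_0e^{-2p}\le1/n$$
for large $n_0$. Let $\mathcal E=\{t_*=\infty\}$. On this event, (14) gives $f(W_j)\le k|X_j|^2/(2\mu_0^2)\le Cn^2$.

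Inequality (11) holds on $\{t_*>j\}$. Hence $\delta_j=\mathbb E[f(W_j)\mathbf 1_{t_*\ge j}]$ satisfies (12) with $\ell=1/k$, $\mu=\mu_0^2/k$ and $v=\rho k$. In particular,
$$\delta_{j+1}\le\Big(1-\frac2{j+j_0}\Big)\delta_j+\frac{Ck^2}{(j+j_0)^2}.$$
Lemma 7 proves the stated bound. The final assertion of (b) follows from $\Delta\le n^2/2$.

(c) Give $\Theta_\star=A^{1/2}(W_\star-W_0)B^{1/2}$ independent $\mathcal N(0,\delta^2)$ entries, with $\delta^2=c_0^2n/(9mT)$. Then $\|\Theta_\star\|\le3\delta\sqrt m\le c_0\sqrt n$, except with probability $e^{-m/2}$.

After subtracting a known term and whitening, each query reveals $\Theta_\star$ plus standard Gaussian noise, wherever it is made. The posterior is therefore Gaussian with independent entries of variance $(\delta^{-2}+T)^{-1}\ge\delta^2/2$. By Anderson's inequality and the chi-square lower tail, every output has loss at least $\delta^2mn/8$, except with probability $e^{-mn/16}$. Averaging over the prior gives an admissible $W_\star$ with the claimed property. ∎

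**Proof of Theorem 4.** Here $\Delta=c_0^2n^2/4$. For a suitable $T=O(\log n)$, Theorem 3(b) gives $\mathbb E[f(W_T)\mathbf 1_{\mathcal E}]\le\Delta/16$. On $\mathcal E$ the loss is always $O(\Delta)$. Markov's inequality proves the claim about RISE.

Now consider any $K$-successful run. One of the last $n/2$ diagonal entries of $\Theta$ must change by at least $c_0\sqrt n/2$. At those indices $a_ib_i\le\Lambda^2a_nb_n$. Also, $|\Theta(W_j)|\le n\sqrt K$ throughout the run. Thus
$$\sum_{j<T}\|D_j\|\ge\frac{c_0\sqrt n}{2\Lambda\sqrt{a_nb_n}},\qquad |A^{1/2}D_jB^{1/2}|\le2n\sqrt K.\tag{16}$$

(a) The hypothesis gives
$$|A^{1/2}D_jB^{1/2}|^2\ge\chi^{-2}\|D_j\|^2\max\{b_n\operatorname{tr}A,\ a_n\operatorname{tr}B\}.$$
Substituting into (16) proves the bound.

(b) Write $G_i=A^{1/2}(\Theta(W_i)+\Gamma_i)B^{1/2}$ with independent standard Gaussian $\Gamma_i$. Put
$$V_j=wn\sqrt K+\Big|\sum_{i\le j}c_{ji}\Gamma_i\Big|.$$
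On a successful run, $|A^{-1/2}M_jB^{-1/2}|\le V_j$. Since all $\varphi_i\ge0$, Cauchy–Schwarz and (16) give
$$s_1\varphi_1\le\langle M_j,D_j\rangle\le2n\sqrt K\,V_j.$$
Consequently,
$$\|D_j\|\le2\chi n\sqrt K\;V_j\,s_1^{-(1-p)}s_n^{-p}.\tag{17}$$

We bound the three random factors without conditioning on success.

- Every fixed $L^t$ norm of $V_j$ is at most $C_twn\sqrt K$.
- Given the past, $A^{-1/2}M_jB^{-1/2}$ is a shifted standard Gaussian matrix. Its leading $2\times2$ block shows that $2s_1^2/(a_2b_2)$ stochastically dominates a chi-square variable with four degrees of freedom. Hence $\mathbb Es_1^{-2}\le1/(a_2b_2)$.
- By Lemma 6(c), $\mathbb Es_n^{-q}\le C_q(n/(a_nb_n))^{q/2}$ for $0\le q<1$.

Apply Hölder's inequality to (17) with reciprocal exponents $(1-p)/4$, $(1-p)/2$ and $(1+3p)/4$. The last factor requires $q=4p/(1+3p)<1$. We obtain
$$\mathbb E[\|D_j\|\mathbf 1_{\rm success}]\le C\chi wKn^{2+p/2}(a_2b_2)^{-(1-p)/2}(a_nb_n)^{-p/2}.$$
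Sum over $j<T$ and compare with (16), which holds with probability at least $1/2$. ∎

### A.3 Useful Lemmas

**Lemma 6 (Known inequalities).**

(a) *(Chevet's inequality, Gaussian comparison and concentration.)* If a centered Gaussian matrix $Z$ has covariance at most $A'\otimes B'$, then for $p\ge1$,
$$(\mathbb E\|Z\|^p)^{1/p}\le\sqrt{\|A'\|\operatorname{tr}B'}+\sqrt{\|B'\|\operatorname{tr}A'}+C\sqrt{p\|A'\|\|B'\|}.$$

(b) *([19].)* Let $p\ge2$, and let $\|\cdot\|_p$ be the Schatten norm. Matrix martingale differences $d_i$ satisfy
$$\Big(\mathbb E\Big\|\sum_id_i\Big\|_p^p\Big)^{2/p}\le(p-1)\sum_i(\mathbb E\|d_i\|_p^p)^{2/p}.$$
For $m\times n$ matrices, the same bound therefore holds in operator norm with an extra factor $n^{2/p}$.

(c) *([20].)* If $\Gamma$ is an $n\times n$ standard Gaussian matrix and $H$ is fixed, then $\mathbb P(s_n(H+\Gamma)\le t)\le2.35\,t\sqrt n$.

**Lemma 7.** Let $j_0\ge2$ and $E\ge0$. Suppose $\delta_j\ge0$ and $\delta_{j+1}\le(1-\frac2{j+j_0})\delta_j+\frac{E}{(j+j_0)^2}$. Then
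$$\delta_T\le\delta_0\Big(\frac{j_0}{T+j_0}\Big)^2+\frac{2E}{T+j_0}.$$

*Proof.* The hypothesis gives $(j+j_0)^2\delta_{j+1}\le(j+j_0-1)^2\delta_j+E$. Sum over $j<T$ and divide by $(T+j_0-1)^2$. ∎
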